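\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\thermal}[1]{\left\langle#1\right\rangle}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Parisi marginals and local ultrametricity for the Edwards-Anderson model in a Gaussian field as the dimension tends to infinity}
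\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Edwards-Anderson spin glass with Gaussian couplings, in a centred Gaussian external field of any positive variance, on regular graphs whose degree tends to infinity. The main example is the nearest-neighbour model on the $d$-dimensional torus as $d\to\infty$, with arbitrary side length. At every positive temperature, we prove that the marginal of a typical spin converges in law to the cavity marginal of Parisi's solution. The overlaps measured on the neighbours of that spin converge to the Ruelle cascade of the Sherrington-Kirkpatrick model, and so are asymptotically ultrametric. The Hamiltonian is not perturbed, no parameter is averaged over, and nothing is assumed about the spectrum of the graph. We also prove that the free energy converges to the Parisi formula, in zero field as well. The link between the free energy and the Gibbs measure is a contiguity argument: a site with a large external field acts as a cavity, and such sites allow the overlap distribution to be read from a single replica.
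\end{abstract}

\section{Introduction}

Mean-field theory describes a spin in a disordered system by a one-dimensional Gibbs measure in a random cavity field. At high temperature this field is Gaussian. At low temperature, Parisi's solution replaces it by a family of Gaussian fields indexed by an ultrametric tree of states \cite{MPV}. The physical reason for studying this solution is the expectation that it describes the lattice model of Edwards and Anderson \cite{EA} in the limit of large dimension. It is, for instance, the starting point of the $1/d$ expansion \cite{GMY}.

On the complete graph, which gives the Sherrington-Kirkpatrick (SK) model, the picture is now well understood. The free energy was identified in \cite{Guerra,Talagrand}. Panchenko proved that the Ghirlanda-Guerra identities imply ultrametricity \cite{PanUltra}, which determines the overlaps and the spin marginals of generic models \cite{PanBook,AJ}. Recently, Aronow and Lopatto \cite{AL} identified the overlap distribution of the SK model itself, with no generic perturbation. Our starting point is the work of Mordecki, Rahman and S\'aenz \cite{MRS}, which builds on \cite{SS}. They obtain the high-temperature SK marginals by treating the Gibbs measure as a contiguous tilt of a cavity measure, and propose this as a method for other systems.

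Less is known on other graphs. For Kac interactions with a positive definite kernel, Franz and Toninelli \cite{FT} proved convergence of the free energy and studied local overlaps by means of auxiliary perturbations. Hachem \cite{Hachem} treated sparse variance profiles at high temperature. Without positivity, Guerra's interpolation has no sign. For models with finitely many species, this obstacle was addressed by Mourrat \cite{Mourrat}, and the free energy for centred Ising spins was identified by Chen, Issa and Mourrat \cite{CIM}; see also \cite{BS,Interp}. The hypercubic lattice lies outside both the Kac and the multi-species settings. It is bipartite, so positivity fails. Moreover, two sites share at most two neighbours, so every site has its own order parameter.

The purpose of this paper is to prove that Parisi's solution is locally exact on \emph{every} sequence of regular graphs of diverging degree, for Gaussian couplings and a non-degenerate centred Gaussian field. Theorem \ref{thm:main} identifies the limit of the marginal of a typical spin and of the whole array of overlaps on its neighbours. It holds at each temperature and for the unperturbed Gibbs measure. At low temperature and in a weak field, the limit breaks replica symmetry. To our knowledge, these conclusions are new for the nearest-neighbour lattice, and also for the complete bipartite graph with equal sides.

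The proof combines the cavity-contiguity viewpoint of \cite{MRS} with several existing ideas. We use the scheme of Aizenman, Sims and Starr \cite{ASS}, Mourrat's contact-point argument for a model enriched by a cascade \cite{Mourrat}, and a concavity property of centred spins, in the spirit of \cite{CIM}. We give these arguments a site-by-site form. They say nothing directly about the unperturbed measure, since a perturbation that is negligible for the free energy can change the overlaps. The main new step removes the perturbation, by expressing local overlaps through observables of a single replica. The idea of measuring overlaps through responses goes back to \cite{FMPP}, where auxiliary interactions are added to the model. Here the measurement is made by rare sites that the model already contains.

The result has three limitations. It concerns local overlaps in the limit of large degree, and does not decide whether the global overlap is non-trivial in any fixed dimension. It gives no rate of convergence. Finally, the Gaussian field is used in an essential way, and in zero field we obtain only the free energy and the ground-state energy.

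\paragraph{Organisation of the paper.} Section \ref{sec:strategy} outlines the argument. Section \ref{sec:model} defines the model, states the results and proves the main theorem. Appendix \ref{app:cascades} collects the estimates on cascades, and Appendix \ref{app:transfer} contains the analysis of the free energy.

\section{Parisi marginals through contiguity}\label{sec:strategy}

This section is informal. Removing a site $i$ gives a cavity measure, and the Gibbs measure is its tilt by the hyperbolic cosine of the cavity field. Given the replicas, the cavity fields are Gaussian, with covariance equal to the overlaps $R_i^{ab}$ on the neighbours of $i$. The marginal of $\sigma_i$ is therefore determined by the law of these overlaps. In \cite{MRS} they concentrate. Here they need not, and we identify their law in three steps.

The first step is to add a weak external field indexed by a Ruelle cascade. This makes each local overlap nearly a function of the level at which the two replicas separate in the cascade. A cavity computation then bounds the free energy from below, and a maximum principle bounds it from above. Because the two bounds agree, the local overlaps at the contact point of the maximum principle must follow Parisi's order parameter.

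The second step concerns an observable $T$ of one replica and the disorder. We add a small multiple of $T$ to the Hamiltonian and include its coefficient among the variables of the maximum principle. This produces a system with Parisi overlaps in which the mean of $T$ is at least its mean in the original model. Applying this to $T$ and $-T$, we can transfer to the original model any statement about a single replica.

The third step turns overlaps into such statements. Suppose that the external field $h_j$ is very large. Then $\sigma_j=1$ with high probability, and the couplings at $j$ merely shift the external fields of its neighbours. A Hellinger computation shows that this shift is undetectable, so $j$ behaves as a cavity. The rare event $\sigma_j^2=-1$ in a second replica has probability close to $e^{-2h_j-2\beta X^2}$, where $X^a$ is the cavity field of replica $a$. For jointly Gaussian fields, $\E e^{\mathrm{i}\xi X^1-2\beta X^2}$ is proportional to $e^{-2\mathrm{i}\beta\xi R_j^{12}}$. Every function of the overlap can thus be approximated by an expression that is \emph{linear} in the second replica. Integration by parts in $h_j$ then removes the second replica. The same computation with more replicas gives the Ghirlanda-Guerra identities.

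\section{The Edwards-Anderson model on graphs of large degree}\label{sec:model}

\subsection{Setting and notation}

Let $P$ be a symmetric $N\times N$ matrix with non-negative entries, zero diagonal and row sums equal to one. We consider any sequence of such matrices for which
\[
 \theta:=\max_{i,j}P_{ij}\longrightarrow0 .
\]
Limits and the symbol $o(1)$ refer to this sequence. Note that $N\geq1/\theta$. A regular graph corresponds to its adjacency matrix divided by its degree. For a $d$-dimensional torus of side at least three, $\theta=1/(2d)$.

Fix $\beta>0$ and $s\geq0$. Let $J_{ij}=J_{ji}=\sqrt{P_{ij}}\,g_{ij}$, where the $(g_{ij})_{i<j}$ are independent standard Gaussians, and let the $h_i$ be independent $\mathcal N(0,s^2)$ variables, independent of $g$. The Hamiltonian on $\{-1,1\}^N$ is
\[
 H(\sigma)=\beta\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i .
\]
We write $\thermal{\cdot}$ for the average over independent replicas $\sigma^1,\sigma^2,\dots$ drawn from the measure proportional to $e^{H}$, and $F_N=N^{-1}\E\log\sum_\sigma e^{H(\sigma)}$. The \emph{local overlaps} are
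\[
 R_i^{ab}:=\sum_jP_{ij}\sigma_j^a\sigma_j^b .
\]
We abbreviate $N^{-1}\sum_i$ to $\Av_i$. Constants $C,c>0$ may depend on $\beta$, $s$ and fixed test functions, but not on $P$.

For a probability measure $\mu$ on $[0,M]$ with distribution function $m$, let $\phi$ solve
\begin{equation}\label{eq:pde}
 \partial_\tau\phi+\tfrac12\big(\phi_{xx}+m(\tau)\phi_x^2\big)=0,\qquad\phi(M,x)=\log2\cosh x,
\end{equation}
and put $\psi(\mu)=\E\phi(0,h_0)-M/2$, with $h_0\sim\mathcal N(0,s^2)$. This does not depend on the choice of $M$. For $\mu$ on $[0,1]$, the Parisi functional is
\[
 \cP(\mu)=\psi(\beta^2\mu)+\frac{\beta^2}{4}\Big(1+\int q^2\,d\mu\Big),
\]
where $\beta^2\mu$ is the image of $\mu$ under $q\mapsto\beta^2q$. It is weakly continuous \cite{Guerra}. For each value of the field it is strictly convex \cite{AC}, so it has a unique minimiser $\zeta$. This is the Parisi measure of the SK model with parameters $(\beta,s)$.

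An exchangeable positive semidefinite array $(R^{ab})$ with entries in $[-1,1]$ satisfies the Ghirlanda-Guerra identities with law $\zeta$ if
\begin{equation}\label{eq:gg}
 \E\,\Xi\cdot\Big(nf(R^{1,n+1})-\int f\,d\zeta-\sum_{a=2}^nf(R^{1a})\Big)=0
\end{equation}
for all $n\geq1$, all continuous $f$ and all continuous functions $\Xi$ of $(R^{ab})_{a<b\leq n}$. We use the following results from \cite{PanUltra} and \cite[Chapter 2]{PanBook}. Such an array is ultrametric, meaning that $R^{23}\geq\min(R^{12},R^{13})$ almost surely. The law of its off-diagonal part is determined by $\zeta$ and depends continuously on it. It is the law of $(\tau^a\cdot\tau^b)_{a<b}$, where the $\tau^a$ are sampled from a random measure $\mathfrak G$ on a sphere of a Hilbert space. We call $\mathfrak G$ the \emph{Ruelle cascade} of $\zeta$.

\subsection{Cavity decomposition and synchronised systems}

For a set of sites $I$, let $\thermal{\cdot}_{c,I}$ be the Gibbs average with these sites deleted. The spins other than $\sigma_i$ have density
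\begin{equation}\label{eq:rn}
 \frac{\cosh\Theta_i}{\thermal{\cosh\Theta_i}_{c,i}},\qquad\Theta_i:=h_i+\beta(J\sigma)_i,
\end{equation}
with respect to the cavity measure. The denominator is at least one. Integrating over the disorder at $i$ therefore gives
\begin{equation}\label{eq:contig}
 \E\thermal{\Xi}\leq C_n\,\E\thermal{\Xi}_{c,i}
\end{equation}
for every non-random $\Xi\geq0$ depending on $n$ replicas of the other spins.

When $s>0$, let $\chi_y\geq0$ be a smooth function supported in $[y,y+1]$ with $\E\chi_y(h_0)=1$. The next lemma says that a large field creates a cavity.

\begin{lemma}\label{lem:pin}
Let $s>0$, let $I$ consist of one or two sites, and let $y_i\geq y>0$ for $i\in I$. If $|\Xi|\leq1$ is a non-random function of $n$ replicas of the spins outside $I$, then
\[
 \Big|\E\prod_{i\in I}\chi_{y_i}(h_i)\thermal{\Xi}-\E\thermal{\Xi}_{c,I}\Big|\leq C_n\big(e^{-2y}+\sqrt\theta\big).
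\]
\end{lemma}
\begin{proof}
By Jensen's inequality, the odds of $\sigma_i=-1$ are at most $e^{-2h_i}\langle e^{-\beta(J\sigma)_i}\rangle_{c,i}^2$. We may therefore condition on $\sigma_i=1$ for $i\in I$, at a cost $C_ne^{-2y}$. The conditioned measure does not depend on $(h_i)_{i\in I}$. It is the cavity measure with external fields $h_k+\beta\sum_{i\in I}J_{ik}$, which are independent Gaussians of variance $s^2+\beta^2\sum_{i\in I}P_{ik}$.

The Hellinger integral of $\mathcal N(0,s^2)$ and $\mathcal N(0,s^2+\varepsilon)$ is at least $1-C\varepsilon^2$. The Hellinger integral of the two product laws is thus at least $1-C\sum_{i\in I}\sum_kP_{ik}^2\geq1-C\theta$. Their total variation distance is at most $C\sqrt\theta$.
\end{proof}

We next define the systems to which the model will be compared. Give the sites independent labels, uniform on three values, and call the three classes $\sA,\sB,\sC$. The labels do not enter $H$. Put
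\[
 L:=1+N^{-1/2}\Big(|h|+\max_{x\in[-1,1]^N}|Jx|\Big).
\]
For fixed $x$, the map $g\mapsto Jx$ is $\sqrt2$-Lipschitz and $\E|Jx|^2\leq N$. Gaussian concentration and a union bound over the vertices of the cube give a constant $L_0$ such that $\proba(L>L_0+r)\leq Ce^{-cN(1+r^2)}$ for $r\geq0$.

\begin{definition}
A sequence of functions $T$ of $\sigma$, $g$, $h$ and the labels, continuously differentiable in $(g,h)$, is \emph{admissible} if, for some constant $C$:
\begin{enumerate}
\item[(T1)] given the labels, $T$ depends only on $(\sigma_j)_{j\in\sB}$ and on the $h_j$, $g_{jk}$ with $j,k\notin\sC$;
\item[(T2)] $|T|+\sqrt N\,|\nabla_{g,h}T|\leq CL$;
\item[(T3)] changing $k$ labels changes $T$ by at most $CL^2(k/N)^{1/4}$.
\end{enumerate}
\end{definition}

For $K\geq3$, let $(\varpi_\alpha)_{\alpha\in\mathbb N^{K-1}}$ be the weights of the Ruelle cascade with parameters $l/K$, $1\leq l\leq K-1$. Write $\alpha|l$ for the ancestor of $\alpha$ at depth $l$. Given variances $u_{il}\geq0$, independent of $g$, $h$, the labels and the cascade, set
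\[
 Y_i(\alpha)=\sum_{l=1}^{K-1}\sqrt{u_{il}}\,z_{i,\alpha|l},
\]
where the $z$'s are independent standard Gaussians. Consider the measure on pairs $(\sigma,\alpha)$ proportional to
\begin{equation}\label{eq:enriched}
 \varpi_\alpha\exp\Big\{\sqrt t\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_i\big(h_i+Y_i(\alpha)\big)\sigma_i+\delta NT(\sigma)\Big\}.
\end{equation}
The \emph{level} $\ell^{ab}\in\{0,\dots,K-1\}$ of two replicas is the depth of the last common ancestor of $\alpha^a$ and $\alpha^b$. After averaging over $(\varpi,z)$, the level $\ell^{12}$ is uniform and is independent of $\sigma^1$ and the remaining disorder jointly; see Appendix \ref{app:cascades}.

\begin{definition}
A sequence of systems \eqref{eq:enriched} is \emph{nearby} if $T$ is admissible, $t\to\beta^2$, $\delta\to0$ and $\Av_i\sum_l\E u_{il}\to0$. Here $K$, $t$ and $\delta$ are deterministic. A nearby sequence is \emph{synchronised} if there are deterministic $p\in[0,1]^K$ whose empirical measures converge to $\zeta$ and such that
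\[
 \Av_i\E\thermal{(R_i^{12}-p_{\ell^{12}})^2}\longrightarrow0 .
\]
\end{definition}

The original model is nearby, with $t=\beta^2$, $u=0$ and $\delta=0$. The following proposition takes the place of overlap concentration. It is proved in Appendix \ref{app:transfer}.

\begin{proposition}\label{prop:transfer}
Let $\beta>0$, $s\geq0$ and $\theta\to0$.
\begin{enumerate}
\item[(a)] $F_N\to\cP(\zeta)$.
\item[(b)] For every admissible $T$ there is a synchronised sequence, with Gibbs average $\thermal{\cdot}'$, such that $\E\thermal{T}\leq\E\thermal{T}'+o(1)$.
\end{enumerate}
\end{proposition}

\subsection{Convergence of marginals and overlaps}

Let $i_0$ be a uniformly chosen site, independent of everything else. On a torus, or any vertex-transitive graph, it can be replaced by a fixed site. We first state the result for the cavity measure.

\begin{proposition}\label{prop:cavity}
Let $\beta>0$, $s>0$ and $\theta\to0$. Under $\E\thermal{\cdot}_{c,i_0}$, the array $(R_{i_0}^{ab})_{a<b}$ converges in law to the overlap array of $\mathfrak G$.
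\end{proposition}

Let $Y$ be a centred Gaussian process on the Hilbert space with covariance $\tau\cdot\tau'$, independent of $\mathfrak G$ and $h_0$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\beta>0$, $s>0$ and $\theta\to0$. The following hold for the Gibbs measure of $H$.
\begin{enumerate}
\item[(i)] The marginal of $\sigma_{i_0}$ converges in law to the random probability measure
\begin{equation}\label{eq:marginal}
 \mu_\star(\sigma)=\frac{\int\exp\{\sigma(h_0+\beta Y(\tau))\}\,\mathfrak G(d\tau)}{\int2\cosh(h_0+\beta Y(\tau))\,\mathfrak G(d\tau)},\qquad\sigma\in\{-1,1\}.
\end{equation}
\item[(ii)] Under $\E\thermal{\cdot}$, the array $(R_{i_0}^{ab})_{a<b}$ converges in law to the overlap array of $\mathfrak G$. In particular, $R_{i_0}^{12}$ converges in law to $\zeta$ and, for every $\varepsilon>0$,
\[
 \E\thermal{\one\{R_{i_0}^{23}<\min(R_{i_0}^{12},R_{i_0}^{13})-\varepsilon\}}\longrightarrow0 .
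\]
\item[(iii)] Neighbouring sites see the same overlap: $\Av_i\sum_jP_{ij}\E\thermal{(R_i^{12}-R_j^{12})^2}\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\zeta=\delta_q$, then \eqref{eq:marginal} is the replica-symmetric marginal, with mean $\tanh(h_0+\beta\sqrt q\,z)$ for a standard Gaussian $z$. For $\beta>1$ and $s=0$, the measure $\zeta$ is not a point mass \cite{Lopatto}. Uniqueness of the minimiser makes $\zeta$ continuous in $s$, so the same is true for all small $s>0$.
\end{remark}

When $\zeta$ is not a point mass, the neighbours of a site keep correlations of order one, although each coupling tends to zero.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main},
\[
 \Av_i\sum_{j,k}P_{ij}P_{ik}\,\E\Big(\thermal{\sigma_j\sigma_k}^2-\thermal{\sigma_j}^2\thermal{\sigma_k}^2\Big)\longrightarrow\tfrac23\Var(\zeta).
\]
\end{corollary}
\begin{proof}
The left side equals $\E\langle(R_{i_0}^{12})^2-R_{i_0}^{12}R_{i_0}^{34}\rangle$. The identities \eqref{eq:gg} with $n=2,3$ give $\E R^{12}R^{34}=\frac23(\int q\,d\zeta)^2+\frac13\int q^2d\zeta$.
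\end{proof}

\begin{corollary}
In zero field, if $\theta\to0$, then $N^{-1}\E\max_\sigma\sum_{i<j}J_{ij}\sigma_i\sigma_j$ converges to the SK ground-state constant $e_\star\approx0.763$. In particular, with couplings of unit variance, the mean ground-state energy per site of the $d$-dimensional torus is $-(e_\star+o(1))\sqrt{2d}$ as $d\to\infty$.
\end{corollary}
\begin{proof}
The normalised maximum is within $(\log2)/\beta$ of $F_N/\beta$. By Proposition \ref{prop:transfer}(a), $F_N$ has the same limit as on the complete graph. Let $\beta\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{Reading the overlap from one replica}

The first lemma shows that the labels remain a fair sample in a nearby system. It is valid for $s\geq0$. After it we assume $s>0$.

\begin{lemma}\label{lem:labels}
In a nearby sequence, let $\xi_j$ be functions of two replicas and of the disorder other than the labels, with $|\xi_j|\leq C(1+|h_j|)$. Then
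\[
 \Av_i\E\Big\langle\Big|\sum_jP_{ij}(3\cdot\one_{j\in\sB}-1)\xi_j\Big|\Big\rangle\longrightarrow0 .
\]
In particular, $\Av_j\E\thermal{(3\cdot\one_{j\in\sB}-1)\xi_j}\to0$. The same holds with $\sC$ in place of $\sB$.
\end{lemma}
\begin{proof}
By truncation we may assume $|\xi_j|\leq1$. For fixed $\xi$, the quantity $\Av_i|\cdots|$ has mean at most $C\sqrt\theta$ over the labels, and one label changes it by at most $3/N$. It therefore exceeds a given $\varepsilon>0$ with probability at most $e^{-c\varepsilon^2N}$, once $\theta$ is small. On $\{L\leq L_0\}$, the two-replica Gibbs measure is bounded by $e^{C|\delta|N}$ times the one with $\delta=0$. The latter is independent of the labels, and $\delta\to0$.
\end{proof}

We shall integrate by parts repeatedly. If $\xi$ is one of the variables $h_j$ or $J_{jk}$, if $\Xi$ depends on $n$ replicas, and if $\mathcal H^a$ is the exponent in \eqref{eq:enriched} at replica $a$, then
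\begin{equation}\label{eq:ibp}
 \E\thermal{\xi\,\Xi}=\Var(\xi)\,\E\Big\langle\partial_\xi\Xi+\Xi\Big(\sum_{a=1}^n\partial_\xi\mathcal H^a-n\,\partial_\xi\mathcal H^{n+1}\Big)\Big\rangle .
\end{equation}
The term $\delta NT$ contributes $o(1)$ after averaging over sites. Indeed, (T2) and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:small}
 \Av_j\Big(|\partial_{h_j}(\delta NT)|+\sum_kP_{jk}|\partial_{J_{jk}}(\delta NT)|\Big)\leq C|\delta|L .
\end{equation}

Let $(\Psi_i)$ be uniformly bounded functions of finitely many replicas, of $(g,h)$ and of the labels. We call them \emph{stable} if two conditions hold. First, $|\partial_{h_k}\Psi_i|+|\partial_{J_{ik}}\Psi_i|=O(\theta)$ uniformly in $k\neq i$. Second, for $i\in\sA$, flipping $\sigma_i$ in one replica changes $\Psi_i$ by $O(\theta)$.

We use two kinds of weights $w_j(\sigma)$. The \emph{spin weight} is $w_j=3\cdot\one_{j\in\sB}\,\sigma_j$. A \emph{probe weight at height $y$} is
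\begin{equation}\label{eq:probe}
 w_j=\chi_j\,e^{2h_j}\hat f(X_j),\qquad\chi_j:=3\cdot\one_{j\in\sA}\,\chi_y(h_j),\qquad X_j:=\sqrt3\sum_{k\in\sB}J_{jk}\sigma_k,
\end{equation}
where $\hat f$ is a real trigonometric polynomial with arbitrary real frequencies. The height is always held fixed as $\theta\to0$. Note that $\E\chi_j=1$ and that $\sum_jP_{ij}\chi_j\to1$ in $L^2$. For either kind of weight, put
\[
 \lambda_j:=s^{-2}h_jw_j-\partial_{h_j}w_j,\qquad\Lambda_i:=\sum_jP_{ij}\lambda_j .
\]
For stable $\Psi_i$ depending on $n$ replicas, \eqref{eq:ibp} and \eqref{eq:small} give
\begin{equation}\label{eq:field}
 \Av_i\E\thermal{\Psi_i\Lambda_i(\sigma^1)}=\Av_i\E\Big\langle\Psi_i\sum_jP_{ij}w_j(\sigma^1)\Big(\sum_{a=1}^n\sigma_j^a-n\sigma_j^{n+1}\Big)\Big\rangle+o(1).
\end{equation}

\begin{lemma}\label{lem:admissible}
For either kind of weight and any $c\in\R$, the observable $T_1=\Av_i\tanh^2(\Lambda_i-c)$ is admissible. For two probe weights $w,w'$, so is
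\[
 T_2=\frac1N\Big(\beta^{-1}w^\top Jw'-\lambda^\top Pw'-w^\top P\lambda'\Big).
\]
\end{lemma}
\begin{proof}
Property (T1) is clear. For a probe weight, the vectors $w$ and $\lambda$ have bounded entries and are $C$-Lipschitz in $(g,h)$ for the Euclidean norms. Also $|Jw|\leq CL\sqrt N$. This gives (T2). By duality, $|Jx|_1\leq L\sqrt N|x|$, so changing $k$ labels moves $X$ by at most $CL\sqrt{Nk}$ in $\ell^1$. The squared Euclidean changes of $w$ and $\lambda$ are then at most $CL\sqrt{Nk}$, which gives (T3). For the spin weight, $|\partial_{h_j}T_1|\leq C/N$, and changing $k$ labels changes $T_1$ by at most $C|h|\sqrt k/N$.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $c_0=1-\int q\,d\zeta$. In the original model and in every synchronised sequence,
\[
 \Av_i\E\Big\langle\Big|s^{-2}\sum_jP_{ij}h_j\sigma_j-c_0\Big|\Big\rangle\longrightarrow0 .
\]
The same holds with the factor $3\cdot\one_{j\in\sB}$ inserted in the sum.
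\end{lemma}
\begin{proof}
Use the spin weight. In a synchronised sequence, apply \eqref{eq:field} with $n=1$ and $\Psi_i=\tanh(\Lambda_i-c_0)$. By Lemma \ref{lem:labels},
\[
 \Av_i\E\thermal{\Psi_i(\Lambda_i-c_0)}=\Av_i\E\thermal{\Psi_i(1-p_{\ell^{12}}-c_0)}+o(1).
\]
The right side tends to zero because $\ell^{12}$ is uniform and independent of $\Psi_i$. Since $\tanh^2x\leq x\tanh x$, the mean of $T_1$ with $c=c_0$ tends to zero. Proposition \ref{prop:transfer}(b) gives the same conclusion in the original model. The $\Lambda_i$ are bounded in $L^2$, so the second assertion follows. Lemma \ref{lem:labels} then gives the first.
\end{proof}

Write $\nu_j^b=\one\{\sigma_j^b=-1\}$. The next lemma is the central step: it represents a nonlinear function of the overlap by an expression linear in $\sigma^b$.

\begin{lemma}\label{lem:probe}
For every real trigonometric polynomial $f$ there is a choice of $\hat f$ in \eqref{eq:probe} with the following property. In the original model and in every synchronised sequence, for $b\in\{1,2\}$, $y\geq1$ and stable $|\Psi_j|\leq1$ depending on two replicas,
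\begin{equation}\label{eq:probe-test}
 \limsup\Big|\Av_j\E\thermal{\Psi_j\big(w_j(\sigma^1)\nu_j^b-\chi_jf(R_j^{1b})\big)}\Big|\leq Ce^{-y},
\end{equation}
where $C$ depends only on $f$, $\beta$ and $s$. Moreover,
\begin{equation}\label{eq:probe-L1}
 \limsup\Av_i\E\thermal{|Q_i^{1b}-\tilde Q_i^{1b}|}\leq Ce^{-y},
\end{equation}
where $Q_i^{1b}:=\sum_jP_{ij}w_j(\sigma^1)\nu_j^b$ and $\tilde Q_i^{1b}:=\sum_jP_{ij}\chi_jf(R_j^{1b})$.
\end{lemma}
\begin{proof}
Let $\mathbf E$ denote the probability $\Av_j\E\thermal{\chi_j\,\cdot\,}$. Put $R=R_j^{1b}$, $\Psi=\Psi_j$ and
\[
 e_k=\big(\sqrt3\,\one_{k\in\sB}\sigma_k^1,\ \sigma_k^b\big)\in\R^2,\qquad W=\sum_kJ_{jk}e_k=\big(X_j(\sigma^1),(J\sigma^b)_j\big).
\]

\emph{Step 1: a Gaussian identity.} Let $\varphi(W,R,\Psi)$ be smooth and compactly supported. Apply \eqref{eq:ibp} to the combination $J_{jk}-\sqrt t\,s^{-2}P_{jk}h_k$, with $\Xi=\chi_je_k\varphi$ and $n=2$, and sum over $k$. By stability and \eqref{eq:small},
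\begin{equation}\label{eq:stein}
 \mathbf E\big[(W-\bar W-\Delta)\varphi\big]=\mathbf E\big[\Sigma\nabla_W\varphi\big]+o(1),
\end{equation}
where $\bar W=\sqrt t\,s^{-2}\sum_kP_{jk}h_ke_k$, $\Sigma=\sum_kP_{jk}e_ke_k^\top$ and
\[
 \Delta=-2\sqrt t\sum_kP_{jk}e_k\big(\nu_j^1\sigma_k^1+\nu_j^2\sigma_k^2-2\nu_j^3\sigma_k^3\big).
\]
Thus $|\Delta|\leq C(\nu_j^1+\nu_j^2+\nu_j^3)$. For fixed $y$, the vector $W$ is bounded in $L^2(\mathbf E)$, since $\Av_j|W|^2\leq CL^2$. Pass to a subsequential limit in law of $(W,\Delta,R,\Psi,h_j,\nu_j^1,\nu_j^2,\nu_j^3)$, keeping the notation. By Lemmas \ref{lem:labels} and \ref{lem:mean}, the limit satisfies \eqref{eq:stein} without error, with
\[
 \bar W=\beta c_0\begin{pmatrix}1/\sqrt3\\1\end{pmatrix},\qquad\Sigma=\begin{pmatrix}1&R/\sqrt3\\R/\sqrt3&1\end{pmatrix}.
\]
By approximation, this identity extends to bounded smooth $\varphi$ with bounded gradient.

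\emph{Step 2: exponential moments.} For $\gamma>0$, take $\varphi=e^{\gamma W_2}/(1+\varepsilon e^{\gamma W_2})$. The identity gives $\mathbf E[(W_2-C_\gamma)\varphi]\leq0$, with $C_\gamma$ independent of $y$ and $\varepsilon$. Hence
\[
 \mathbf E\varphi\leq\mathbf E[(C_\gamma+1-W_2)\varphi]\leq\sup_x\,(C_\gamma+1-x)e^{\gamma x}.
\]
The same argument applies to $-W_2$. Letting $\varepsilon\to0$, all exponential moments of $W_2$ are bounded uniformly in $y$.

\emph{Step 3: the spin at $j$.} For $j\in\sA$, the observable $T$ does not depend on $\sigma_j$. Before the limit, the conditional mean of $\nu_j^b$ given all other variables is therefore
\[
 \big(1+\exp\{2h_j+2\sqrt t\,W_2+2Y_j(\alpha^b)\}\big)^{-1}.
\]
The term $Y_j$ is negligible. Indeed, given $U=\sum_lu_{jl}$, integration by parts yields $\E\langle Y_j^2\rangle\leq U+2U\E\thermal{|Y_j|}$, so $\E\thermal{|Y_j|}\leq\sqrt U+2U$. Since $h_j\geq y$, Step 2 shows that in the limit $\mathbf E\nu_j^b\leq Ce^{-2y}$. By symmetry of the replicas, $\mathbf E|\Delta|^2\leq Ce^{-2y}$. Since $\Psi$ is stable and $W_1$ does not involve $\sigma_j$, we also get
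\begin{equation}\label{eq:flip}
 \mathbf E\big[\Psi\hat f(W_1)e^{2h_j}\nu_j^b\big]=\mathbf E\big[\Psi\hat f(W_1)e^{-2\beta W_2}\big]+O(e^{-2y}).
\end{equation}

\emph{Step 4: conclusion.} For $\xi\in\R$ let $z=(\mathrm i\xi,-2\beta)$, and define
\[
 G(r)=\mathbf E\Big[\Psi\exp\big\{z\cdot\bar W+rz\cdot(W-\bar W)+\tfrac12(1-r^2)z^\top\Sigma z\big\}\Big],\qquad0\leq r\leq1 .
\]
Step 2 allows us to use this integrand as a test function. The limiting identity shows that $G'(r)$ is the expectation of the same integrand multiplied by $z\cdot\Delta$. By the Cauchy-Schwarz inequality, $|G'|\leq Ce^{-y}$. Comparing $G(1)$ with $G(0)$ gives
\[
 \mathbf E\big[\Psi e^{\mathrm i\xi W_1-2\beta W_2}\big]=c(\xi)\,\mathbf E\big[\Psi e^{-2\mathrm i\beta\xi R/\sqrt3}\big]+O(e^{-y}),
\]
where $c(\xi)=\exp\{z\cdot\bar W-\xi^2/2+2\beta^2\}$ is a non-zero constant. Taking linear combinations defines $\hat f$, which is real because $c(-\xi)=\overline{c(\xi)}$. Together with \eqref{eq:flip}, this proves \eqref{eq:probe-test}.

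For \eqref{eq:probe-L1}, apply \eqref{eq:probe-test} to $\Psi_j=\sum_iP_{ij}\tanh\big(M(Q_i^{1b}-\tilde Q_i^{1b})\big)$. These functions are stable for fixed $M$ and $y$, because every entry of $P$ is at most $\theta$ and no $X_k$ involves a spin of $\sA$. Then let $M\to\infty$.
\end{proof}

\subsubsection{Proof of the theorem}

We use two heights $y\leq y'$, and put a prime on the objects built at height $y'$. We write $A\approx B$ if
\[
 \limsup_{y\to\infty}\ \limsup_{y'\to\infty}\ \limsup_{\theta\to0}|A-B|=0 .
\]

\begin{lemma}\label{lem:edge}
In the original model, for real trigonometric polynomials $f_1$ and $f$,
\begin{equation}\label{eq:edge}
 \Av_i\sum_jP_{ij}\E\thermal{\chi_i\chi_j'f_1(R_i^{12})f(R_j^{12})}\approx\int f_1f\,d\zeta .
\end{equation}
Moreover, if $\Lambda'$ is built from $f$ at height $y'$ and $c_f=-2\big(f(1)-\int f\,d\zeta\big)$, then
\begin{equation}\label{eq:lambda}
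 \limsup\Av_i\E\thermal{\tanh^2(\Lambda_i'-c_f)}\leq Ce^{-y'}.
\end{equation}
\end{lemma}
\begin{proof}
Build $w$ from $f_1$ at height $y$, and $w'$ from $f$ at height $y'$. For $i,j\in\sA$, neither $w_i$ nor $w_j'$ depends on $J_{ij}$. Integrate by parts in each term of $T_2$ and use $\sigma_i\sigma_j-\sigma_i-\sigma_j=4\nu_i\nu_j-1$. In any nearby sequence this gives
\[
 \tfrac14\E\thermal{T_2}=\Av_i\E\thermal{w_i(\sigma^1)\big(\nu_i^1Q_i'^{\,11}-\nu_i^2Q_i'^{\,12}\big)}+o(1).
\]
Suppose now that the sequence is the original one or is synchronised. By \eqref{eq:probe-L1}, we may replace $Q'$ by $\tilde Q'$ at a cost $C_ye^{-y'}$. Since $\sum_jP_{ij}\chi'_j\to1$, we may truncate $\tilde Q'$ smoothly at $2\|f\|_\infty$, at a cost $o(1)$. The truncated function is stable, so \eqref{eq:probe-test} applies at the site $i$. We obtain
\[
 \tfrac14\E\thermal{T_2}=f_1(1)f(1)-\Av_i\sum_jP_{ij}\E\thermal{\chi_i\chi_j'f_1(R_i^{12})f(R_j^{12})}+O\big(e^{-y}+C_ye^{-y'}\big)+o(1).
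\]
The constants do not depend on the sequence. In a synchronised sequence, the double sum tends to $\int f_1f\,d\zeta$. Proposition \ref{prop:transfer}(b), applied to $T_2$ and to $-T_2$, now gives \eqref{eq:edge}.

For a probe weight, \eqref{eq:field} reads
\begin{equation}\label{eq:field2}
 \Av_i\E\thermal{\Psi_i\Lambda_i'(\sigma^1)}=-2\Av_i\E\Big\langle\Psi_i\Big(\sum_{a=1}^nQ_i'^{\,1a}-nQ_i'^{\,1,n+1}\Big)\Big\rangle+o(1).
\end{equation}
In a synchronised sequence, take $n=1$ and $\Psi_i=\tanh(\Lambda_i'-c_f)$. By \eqref{eq:probe-L1}, we can replace $Q_i'^{\,11}-Q_i'^{\,12}$ by $f(1)-f(p_{\ell^{12}})$, at a cost $Ce^{-y'}+o(1)$. Since $\ell^{12}$ is independent of $\Psi_i$, we obtain \eqref{eq:lambda} for that sequence. Proposition \ref{prop:transfer}(b), applied to $T_1$, transfers it to the original model.
\end{proof}

Apply \eqref{eq:edge} to the three terms of $1-\cos x\cos x'-\sin x\sin x'=1-\cos(x-x')$. This function is at least $c(x-x')^2$ on $[-1,1]^2$, so
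\begin{equation}\label{eq:homog}
 \Av_i\sum_jP_{ij}\E\thermal{\chi_i\chi_j'(R_i^{12}-R_j^{12})^2}\approx0 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:cavity}]
Let $\Xi_i$ be a fixed continuous function of $(R_i^{ab})_{a<b\leq n}$, and let $f$ be a real trigonometric polynomial. Use \eqref{eq:field2} in the original model, with the stable functions
\[
 \Psi_i=\chi_i\,\Xi_i\,\sech^2\big(\Lambda_i'(\sigma^1)-c_f\big).
\]
Since $|x|\sech^2x\leq|\tanh x|$, the bound \eqref{eq:lambda} lets us replace the factor $\Lambda'_i$ on the left by $c_f$. On the right, we replace $Q_i'^{\,1a}$ first by $\tilde Q_i'^{\,1a}$, using \eqref{eq:probe-L1}, and then by $f(R_i^{1a})$, using \eqref{eq:homog} and the Cauchy-Schwarz inequality. Finally, \eqref{eq:lambda} removes the factor $\sech^2=1-\tanh^2$. The outcome is
\[
 \Av_i\E\Big\langle\chi_i\,\Xi_i\Big(nf(R_i^{1,n+1})-\int f\,d\zeta-\sum_{a=2}^nf(R_i^{1a})\Big)\Big\rangle\approx0 .
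\]
The original model is independent of the labels, so $\chi_i$ can be replaced by $\chi_y(h_i)$. By Lemma \ref{lem:pin}, the weighted average can then be replaced by $\E\thermal{\cdot}_{c,i}$. The resulting expression involves neither $y$ nor $y'$, so it tends to zero with $\theta$. Trigonometric polynomials are dense in $C[-1,1]$. Every subsequential limit of the array therefore satisfies \eqref{eq:gg}, which determines its law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Xi_i$ be as above and let $S\subset\{1,\dots,n\}$. By \eqref{eq:rn},
\[
 \E\Big\langle\Xi_i\prod_{a\in S}\sigma_i^a\Big\rangle=\E\,\frac{\big\langle\Xi_i\prod_{a\in S}\sinh\Theta_i^a\prod_{a\leq n,\,a\notin S}\cosh\Theta_i^a\big\rangle_{c,i}}{\thermal{\cosh\Theta_i}_{c,i}^n}.
\]
As in \cite{MRS}, replace $\thermal{\cosh\Theta_i}_{c,i}$ by its empirical average over $M$ further replicas. Both quantities are at least one, so the error is $O(M^{-1/2})$ uniformly in $P$. After integrating over the disorder at $i$, what remains is the cavity average of a bounded continuous function of finitely many overlaps.

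By Proposition \ref{prop:cavity}, the limit for $i=i_0$ is given by the same expression with $\mathfrak G$ as the cavity measure and
\[
 \Theta^a=h_0+\beta Y(\tau^a)+\beta\sqrt{1-|\tau^a|^2}\,z^a .
\]
Here the independent standard Gaussians $z^a$ are averaged inside the bracket. Their contribution cancels because $|\tau|$ is constant. Taking $\Xi=1$, all moments of $\thermal{\sigma_{i_0}}$ converge to those of the mean of $\mu_\star$, which proves (i).

Taking $S=\emptyset$, the overlaps converge to those of $\mathfrak G$ tilted by $\cosh(h_0+\beta Y)$. This tilt preserves the law of the overlap array. For finite cascades this is the invariance (C2) of Appendix \ref{app:cascades}, and the continuity just proved extends it to $\mathfrak G$. This gives (ii).

For (iii), the spins $\sigma_i$ and $\sigma_j$ contribute at most $2\theta$ to $R_i^{12}-R_j^{12}$. By \eqref{eq:homog} and Lemma \ref{lem:pin} with $I=\{i,j\}$, the claim holds with $\thermal{\cdot}_{c,\{i,j\}}$ in place of $\thermal{\cdot}$. Two applications of \eqref{eq:contig} finish the proof.
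\end{proof}

\appendix

\section{Properties of systems coupled to a cascade}\label{app:cascades}

We recall three standard facts \cite{BSz,PT}, \cite[Chapter 2]{PanBook}. Attach independent marks to the nodes of the tree, identically distributed at each depth. Let $Z_\alpha>0$ be a function of the marks on the path to $\alpha$, with finite positive and negative moments. Write $\mathcal F_l$ for the first $l$ marks on a path.
\begin{enumerate}
\item[(C1)] $\E\log\sum_\alpha\varpi_\alpha Z_\alpha=\Phi_0$, where $\Phi_{K-1}=\log Z$ and $\Phi_{l-1}=\frac Kl\log\E[e^{(l/K)\Phi_l}\mid\mathcal F_{l-1}]$.
\item[(C2)] Sample leaves proportionally to $\varpi_\alpha Z_\alpha$ and average over the cascade and the marks. The array of levels has the same law as for $Z=1$. Given this array, the marks along the sampled paths evolve with transition densities $e^{(l/K)(\Phi_l-\Phi_{l-1})}$, independently on distinct branches.
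\item[(C3)] $\proba(\ell^{12}=l)=1/K$ and $\proba(\ell^{13}=l'\mid\ell^{12}=l)=\frac12(1/K+\one_{l=l'})$.
\end{enumerate}

A \emph{path} is a vector $q=(q_0,\dots,q_{K-1})$ with $0\leq q_0\leq\dots\leq q_{K-1}$. We set $q_{-1}=0$, $(p,q)=K^{-1}\sum_lp_lq_l$ and $\|q\|^2=(q,q)$. We also put $S_lq=K^{-1}\sum_{k\geq l}q_k$, so that
\begin{equation}\label{eq:abel}
 (p,q)=\sum_l(p_l-p_{l-1})\,S_lq .
\end{equation}
We identify a path with its empirical measure. Let $Y_q(\alpha)$ be the cascade field with covariance $q_{\ell^{12}}$. By (C1) and the Cole-Hopf solution of \eqref{eq:pde},
\[
 \psi(q)=\E\log\sum_\alpha\varpi_\alpha\,2\cosh\big(h_0+Y_q(\alpha)\big)-q_{K-1}/2 .
\]
Gaussian integration by parts gives $\partial_{q_l}\psi=-\Gamma_l(q)/(2K)$, where $\Gamma_l(q)$ is the mean of $\sigma^1\sigma^2$ given $\ell^{12}=l$ in this one-spin system. Interpolating between two fields shows that $\psi$ and $\Gamma$ are Lipschitz for the normalised $\ell^1$ norm, uniformly in $K$.

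The next lemma is where the field must be centred; compare \cite{CIM}.

\begin{lemma}\label{lem:concave}
The function $\psi$ is concave on the cone of paths. Equivalently, $(\Gamma(q)-\Gamma(q'),q-q')\geq0$. For every $M$ there is $c>0$, independent of $K$, such that $\Gamma(q)-cq$ is a path whenever $q_{K-1}\leq M$.
\end{lemma}
\begin{proof}
By continuity, assume $0<q_0<\dots<q_{K-1}<M$. Let $\phi$ solve \eqref{eq:pde}. It is even and convex in $x$, with $|\phi_x|\leq1$. Let $dX=m\phi_x(\tau,X)\,d\tau+dB$ with $X_0=h_0$, and define
\[
 f_l(\tau,x)=\E\big[\phi_x(q_l,X_{q_l})^2\mid X_\tau=x\big],\qquad\tau\leq q_l .
\]
Differentiating \eqref{eq:pde} gives $\partial_{q_l}\phi=-f_l/(2K)$ for $\tau<q_l$, so $\Gamma_l=\E f_l(0,h_0)$. The drift is odd, so $|X|$ is a one-dimensional diffusion and two copies of it can be coupled monotonically. Hence $f_l$ is even and non-decreasing in $|x|$. Thus $\phi_x$ and all the $\partial_xf_l$ have the sign of $x$.

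For $k>l$, differentiating the backward equation for $f_l$ gives
\[
 \partial_{q_k}\Gamma_l=-\frac1{2K}\E\Big[2(\phi_x\,\partial_xf_k)(q_l,X_{q_l})+\int_0^{q_l}m\,(\partial_xf_k\,\partial_xf_l)(\tau,X_\tau)\,d\tau\Big]\leq0 .
\]
Since $m=0$ on $[0,q_0)$, adding $\varepsilon$ to every coordinate of $q$ turns $\Gamma_l$ into $\E f_l(q_0,\sqrt{s^2+q_0+\varepsilon}\,z)$, with $z$ standard Gaussian. This is non-decreasing in $\varepsilon$. The symmetric matrix $(\partial_{q_k}\Gamma_l)$ therefore has non-positive off-diagonal entries and non-negative row sums, so it is positive semidefinite.

Finally, It\^o's formula gives $\Gamma_l=\E\phi_x(0,h_0)^2+\int_0^{q_l}\E\phi_{xx}(\tau,X_\tau)^2d\tau$, and shows that $\phi_{xx}(\tau,X_\tau)$ is a supermartingale. Hence $\E\phi_{xx}^2\geq(\E\sech^2X_M)^2\geq c$, because $|X_M|\leq|h_0|+M+|B_M|$.
\end{proof}

From now on we take
\begin{equation}\label{eq:u}
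 u_{il}=a_{il}+\eta x_{il},\qquad\eta=K^{-2},
\end{equation}
where $a\geq0$ is deterministic and the $x_{il}$ are independent with density $2\sin^2(\pi x)$ on $[1,2]$. We also allow an independent random set of sites to be absent, meaning that their spins are set to zero. We put $b_i=\sum_jP_{ij}\sigma_j^2$, which depends only on this set.

Let $\omega$ denote all the disorder other than $(\varpi,z)$. Let $\Phi(\omega)$ be the log-partition function of \eqref{eq:enriched} averaged over $(\varpi,z)$, and let $[\,\cdot\,]$ be the Gibbs average, also averaged over $(\varpi,z)$. Define
\[
 M_l=[\sigma\mid\mathcal F_l],\qquad r_i(l)=[\sigma_i^1\sigma_i^2\mid\ell^{12}=l]=[M_l(i)^2],\qquad\rho_i=\sum_jP_{ij}r_j .
\]
Since $M_l$ is a martingale, $r_i$ and $\rho_i$ are paths with entries in $[0,1]$. They depend on $\omega$.

We need the first two derivatives of $\Phi$ in $u$. At a present site, integration by parts gives
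\begin{equation}\label{eq:grad}
 \partial_{u_{jl}}\Phi=\tfrac12(1-S_lr_j)\in[0,\tfrac12].
\end{equation}
Next, differentiate (C1) twice along a line in the amplitudes $\sqrt{u_{jl}}$, and let $A$ be the derivative of the Hamiltonian along this line. The result is
\[
 [\Var(A\mid\mathcal F_{K-1})]+\sum_{l=1}^{K-1}\frac lK\big[([A\mid\mathcal F_l]-[A\mid\mathcal F_{l-1}])^2\big]\geq\frac1K\Var_{[\cdot]}(A).
\]
Changing variables from $\sqrt u$ to $u$, and using \eqref{eq:grad} and $u\geq\eta$, we obtain
\begin{equation}\label{eq:hess}
 \nabla_u^2\Phi\succeq\frac1{4K}\Cov_{[\cdot]}(\epsilon)-\frac1{4\eta}I,\qquad\epsilon_{jl}:=\frac{z_{j,\alpha|l}\,\sigma_j}{\sqrt{u_{jl}}}.
\end{equation}

The following lemma is a local form of the synchronisation estimate in \cite{Mourrat}.

\begin{lemma}\label{lem:sync}
Uniformly in $a$, $t$, $\delta$ and $T$,
\[
 \Av_i\E\big[(R_i^{12}-\rho_i(\ell^{12}))^2\big]\leq\frac4K+CK^4\theta^{1/4}.
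\]
\end{lemma}
\begin{proof}
Fix $l\geq1$. The score $\varsigma(x)=-2\pi\cot(\pi x)$ of the density in \eqref{eq:u} has mean zero and variance $4\pi^2$. Also $\|P^2\|_F\leq\sqrt{N\theta}$. Integrating by parts in $(x_{jl})_j$,
\[
 \E\operatorname{tr}\big(P^2\nabla^2_{u_{\cdot l}}\Phi\big)=\eta^{-1}\E\big(P^2\varsigma(x_{\cdot l})\big)\cdot\nabla_{u_{\cdot l}}\Phi\leq\pi N\sqrt\theta/\eta .
\]
By \eqref{eq:hess}, it follows that $\Av_i\E\Var_{[\cdot]}\big(\sum_jP_{ij}\epsilon_{jl}\big)\leq CK^3\sqrt\theta$.

Let $\Xi$ be a bounded function of $(\omega,\sigma^1,\sigma^2,\ell^{12})$, and let $B^{ab}=R_i^{ab}\one\{\ell^{ab}\geq l\}$. Integration by parts in $z$ gives
\[
 \big[\Xi\,(2B^{13}-B^{12}-[B^{12}])\big]=-\Cov_{[\cdot]}\Big(\Xi,\sum_jP_{ij}\epsilon_{jl}^1\Big).
\]
Taking differences in $l$, the left side is also small for the kernel $R_i^{ab}\one\{\ell^{ab}=l\}$. By (C2) and (C3), it vanishes for the kernel $\one\{\ell^{ab}=l\}$. Writing $D^{ab}=R_i^{ab}-\rho_i(\ell^{ab})$, we deduce
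\begin{equation}\label{eq:two}
 2\,[\Xi D^{13};\,\ell^{13}=l]\simeq[\Xi D^{12};\,\ell^{12}=l],\qquad1\leq l\leq K-1 .
\end{equation}
Here $\simeq$ allows an error whose absolute value, averaged over $i$ and $\omega$, is at most $CK^{3/2}\theta^{1/4}$.

Let $V_l=[(D^{12})^2\mid\ell^{12}=l]$ and $U_l=\sum_jP_{ij}\sigma_j^1M_l(j)-\rho_i(l)$. We use $\Xi=D^{12}\one\{\ell^{12}=l\}$ twice, for $1\leq l\leq K-2$. First, \eqref{eq:two} at level $l$, together with (C3), gives
\[
 \big[(D^{12}-D^{13})^2;\ \ell^{12}=\ell^{13}=l\big]\simeq\frac1K\Big(1+\frac1K\Big)V_l-\frac1KV_l=\frac{V_l}{K^2}.
\]
By (C3), the smaller event $\ell^{12}=\ell^{13}=\ell^{23}=l$ has probability $(l+2)/(2K^2)$. On this event the three replicas are independent given $\mathcal F_l$, so $(D^{12}-D^{13})^2$ has mean $2(V_l-[U_l^2])$. Hence $(l+2)(V_l-[U_l^2])\leq V_l$, and so $V_l\leq\frac32[U_l^2]$, up to $CK^2$ times the error in \eqref{eq:two}.

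Second, \eqref{eq:two} at level $l+1$ gives $[U_lU_{l+1}]=0$ with the same accuracy. Up to this error,
\[
 [U_l^2]\leq[(U_{l+1}-U_l)^2]\leq\sum_jP_{ij}\big[(M_{l+1}(j)-M_l(j))^2\big]=\rho_i(l+1)-\rho_i(l).
\]
The right side sums over $l$ to at most one. Since $V_0,V_{K-1}\leq1$, the lemma follows.
\end{proof}

We now let $K\to\infty$ slowly enough that $K^4\theta^{1/4}\to0$. Call a site $i$ \emph{free} if it is present and either $\delta=0$ or $i\in\sC$. Let $\E_i$ denote expectation over $(h_i,J_{i\cdot},x_{i\cdot})$. A superscript or subscript $c$ refers to the system in which $i$ is made absent.

\begin{lemma}\label{lem:cav}
Suppose that $t$ is bounded and $\Av_i\sum_la_{il}\to0$. At free sites $i$, the following hold with errors whose norms, averaged over $i$ and $\omega$, tend to zero:
\begin{enumerate}
\item[(a)] $\rho_i=\rho_i^c+o(1)$ and $(P\rho)_i=(P\rho)_i^c+o(1)$;
\item[(b)] $\E_ir_i=\Gamma(t\rho_i^c)+o(1)$;
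\item[(c)] if $a=0$, then $\E_i(\Phi-\Phi^c)=\psi(t\rho_i^c)+tb_i/2+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
After discarding $o(N)$ sites, we may assume that $\sum_lu_{il}=o(1)$ uniformly. The other variables have density $\cosh\Theta/\thermal{\cosh\Theta}_c$ with respect to the cavity measure, where $\Theta=h_i+\sqrt t(J\sigma)_i+Y_i(\alpha)$. For any function $A$ of $\omega$ and two replicas of these variables, the Cauchy-Schwarz inequality gives
\[
 \E[|A|]_c\leq\big(\E[A^2]\big)^{1/2}\big(\E\thermal{\cosh\Theta}_c^2\big)^{1/2}\leq C\big(\E[A^2]\big)^{1/2}.
\]
Take $A=R_i^{12}-\rho_i(\ell^{12})$ and use Lemma \ref{lem:sync}. The level is uniform under $[\,\cdot\,]_c$, so conditioning on it gives the first part of (a). It also follows that
\begin{equation}\label{eq:cavsync}
 \E\big[|R_i^{12}-\rho_i^c(\ell^{12})|\big]_c\longrightarrow0
\end{equation}
on average over $i$. By Jensen's inequality, Lemma \ref{lem:sync} also applies to $\sum_jP_{ij}R_j^{12}$, in which $\sigma_i$ has weight at most $\theta$. The same argument gives the second part of (a).

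For (b) and (c), condition on the part of $\omega$ not attached to $i$. Replace $\Theta$ by
\[
 h_i+\sqrt\gamma\,(\Theta-h_i)+\sqrt{1-\gamma}\,Y_{t\rho_i^c}(\alpha),\qquad0\leq\gamma\leq1 .
\]
Consider the mean log-partition function, and the mean of $\varphi(\ell^{12})\sigma_i^1\sigma_i^2$ for any $|\varphi|\leq1$. By Gaussian integration by parts, the diagonal of the covariance contributes $t(b_i-\rho_i^c(K-1))/2+o(1)$ to the $\gamma$-derivative of the first quantity, and nothing to that of the second. The other terms are bounded by $C\,\E\langle|R_i^{12}-\rho_i^c(\ell^{12})|\rangle_\gamma+o(1)$. This tends to zero by \eqref{eq:cavsync} and the argument for \eqref{eq:contig}.

At $\gamma=0$, the spin $\sigma_i$ and the rest of the system use independent marks, so the recursion (C1) splits into a sum. The increment of $\Phi$ is then $\psi(t\rho_i^c)+t\rho_i^c(K-1)/2$, and the second quantity is $(\varphi,\Gamma(t\rho_i^c))$. Taking the supremum over $\varphi$ completes the proof, since all the paths are bounded.
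\end{proof}

\section{Proof of Proposition \ref{prop:transfer}}\label{app:transfer}

We keep the notation of Appendix \ref{app:cascades}.

\begin{lemma}\label{lem:lower}
$\liminf F_N\geq\cP(\zeta)$.
\end{lemma}
\begin{proof}
Take $a=0$ and $\delta=0$. Fix $\kappa_0\in(0,1)$. For $\kappa\in[\kappa_0,1]$, keep each site independently with probability $\kappa$, and set $t=\beta^2/\kappa$. Let $\mathsf f(\kappa)=\E\Phi/N$. By integration by parts and Lemma \ref{lem:sync},
\[
 \partial_t\E\Phi/N=\tfrac14\big(\kappa^2-\Av_i\E(r_i,\rho_i)\big)+o(1).
\]
At fixed $t$, the derivative in $\kappa$ is the average increment from inserting one site. Lemma \ref{lem:cav} therefore gives, uniformly in $\kappa$,
\[
 \mathsf f'(\kappa)=\frac{\beta^2}4+\Av_i\E\Big(\psi(t\rho_i)+\frac{\beta^2}{4\kappa^2}(r_i,\rho_i)\Big)+o(1).
\]
Cavity quantities at $i$ do not depend on whether $i$ is present, and $r_i=0$ when it is absent. Using the symmetry of $P$ and Lemma \ref{lem:cav},
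\begin{align*}
 \Av_i\E\big((r_i,\rho_i)-\|\rho_i\|^2\big)&=\Av_i\E\big(r_i,\rho_i-(P\rho)_i\big)\\
 &=\kappa\Av_i\E\big(\Gamma(t\rho_i),\rho_i-(P\rho)_i\big)+o(1)\\
 &=\frac\kappa2\Av_i\sum_jP_{ij}\E\big(\Gamma(t\rho_i)-\Gamma(t\rho_j),\rho_i-\rho_j\big)+o(1).
\end{align*}
The last sum is non-negative by Lemma \ref{lem:concave}. The entries of $\rho_i/\kappa$ are at most $b_i/\kappa$, which tends to one in $L^2$. Hence
\[
 \mathsf f'(\kappa)\geq\Av_i\E\,\cP\big(\min(\rho_i/\kappa,1)\big)-o(1)\geq\cP(\zeta)-o(1).
\]
We have $\mathsf f(\kappa_0)\geq0$, and $\mathsf f(1)\leq F_N+1/K$ by \eqref{eq:grad}. Integrate over $\kappa$, and then let $\kappa_0\to0$.
\end{proof}

From now on all sites are present. Let $p$ minimise $\cP$ over paths with entries in $[0,1]$. By continuity of $\cP$ and uniqueness of $\zeta$, the empirical measure of $p$ converges to $\zeta$. The gradient of $\cP$ at $p$ is $\frac{\beta^2}2(p-\Gamma(\beta^2p))$, and $\Gamma(\beta^2p)$ belongs to the convex set over which we minimise. Thus $\Gamma(\beta^2p)=p$. By Lemma \ref{lem:concave}, every path $q$ satisfies
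\begin{equation}\label{eq:support}
 \psi(q)+\tfrac12(p,q)\leq\psi(\beta^2p)+\tfrac{\beta^2}2\|p\|^2=:\Upsilon_\star .
\end{equation}

Fix an admissible $T$. For $v\in[0,\infty)^{N\times(K-1)}$, take $a=Pv$ in \eqref{eq:u} and write $|v|_*=\Av_i\sum_lv_{il}$. For $t\in[0,\beta^2]$ and $\delta\in[0,1]$, define
\[
 \Upsilon(t,v,\delta)=\frac{\E\Phi}N-\frac t4\big(1-\|p\|^2\big)-\frac12\Av_i\sum_{l\geq1}a_{il}(1-S_lp).
\]
At $t=\delta=0$ the sites decouple. By \eqref{eq:abel} and \eqref{eq:support},
\begin{equation}\label{eq:initial}
 \Upsilon(0,v,0)\leq\Upsilon_\star+1/K .
\end{equation}
For $t>0$, use \eqref{eq:ibp}, \eqref{eq:small}, Lemma \ref{lem:sync} and $\Av_ir_i=\Av_i\rho_i$ to get
\begin{equation}\label{eq:dt}
 \partial_t\Upsilon=-\tfrac14\Av_i\E(r_i+p,\ \rho_i-p)+O(\delta/\sqrt t)+o(1).
\end{equation}
Also $\partial_\delta\Upsilon=\E[T]$, which is bounded.

Define the deficit $d_i=\max\big(0,\max_{l\geq0}S_l(p-\rho_i)\big)$. By \eqref{eq:abel},
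\begin{equation}\label{eq:cone}
 (q,\rho_i-p)\geq-d_i\qquad\text{for every path $q$ with entries in $[0,1]$.}
\end{equation}
This inequality takes the place of positive definiteness of $P$. The next lemma shows that the deficit is small at an approximate maximum in $v$.

\begin{lemma}\label{lem:contact}
Let $K\to\infty$ slowly enough. Suppose that $\Upsilon(t,v+v',\delta)\leq\Upsilon(t,v,\delta)+\gamma|v'|_*$ for all $v'\geq0$. Then $\Av_i\E d_i\leq2\gamma+o(1)$, uniformly in $t$, $v$, $\delta$ and $\gamma\geq0$.
\end{lemma}
\begin{proof}
Let $\mathcal M$ be the set of $N\times(K-1)$ matrices with entries in $\{0,1\}$ and at most one non-zero entry in each row. We first show that, for fixed $K$ and uniformly in $(t,v,\delta)$,
\begin{equation}\label{eq:uniform}
 \mathcal E:=\frac1N\,\E\max_{\mathsf c\in\mathcal M,\ \varepsilon\in\{0,K^{-3}\}}\big|\Phi(u+\varepsilon P\mathsf c)-\E\Phi(u+\varepsilon P\mathsf c)\big|\longrightarrow0 .
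\end{equation}

Equip the disorder with the metric $N^{-1/2}|\Delta(g,h)|+(k/N)^{1/4}$, where $k$ counts the sites at which the label or $x_{i\cdot}$ differs. The set $\{L\leq L_0\}$ is convex in $(g,h)$, so (T2) and (T3) make $T$ bounded and Lipschitz on it. For each $\sigma$, extend $T$ from this set with the same bounds. This changes $\Phi/N$ by at most $CL\one\{L>L_0\}$, and makes $\Phi/N$ Lipschitz uniformly in the parameters. Gaussian concentration, and concentration of product measures in the Hamming metric, then bound the probability of a deviation of size $r$ by $Ce^{-c(r)N}$.

By \eqref{eq:grad}, it remains to approximate $P\mathcal M$ within $o(N)$ in $\ell^1$ by $e^{o(N)}$ non-negative matrices. Given $\mathsf c$, keep each row independently with probability $\sqrt\theta$ and multiply it by $\theta^{-1/2}$. Each entry of $P\mathsf c$ changes by at most $\theta^{1/4}$ in mean. Some outcome therefore keeps at most $3\sqrt\theta N$ rows and has total error at most $3K\theta^{1/4}N$. There are $e^{o(N)}$ possible such outcomes, and a union bound proves \eqref{eq:uniform}. We can thus let $K\to\infty$ so slowly that $K^3\mathcal E\to0$ uniformly.

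Now fix $\omega$. Let $\mathsf c$ select in row $i$ an index $l\geq1$ maximising $S_l(p-\rho_i)$, when this maximum is positive, and let the row be zero otherwise. Omitting $l=0$ changes $d_i$ by at most $1/K$. Take $\varepsilon=K^{-3}$. By \eqref{eq:grad} and \eqref{eq:hess}, moving from $v$ to $v+\varepsilon\mathsf c$ increases the expression defining $\Upsilon$, with $\Phi$ in place of $\E\Phi$, by at least
\[
 \frac\varepsilon2\Big(\Av_id_i-\frac1K\Big)-\frac{\varepsilon^2}{8\eta}.
\]
By the hypothesis and the definition of $\mathcal E$, this increase has mean at most $\gamma\varepsilon+2\mathcal E$. Hence $\Av_i\E d_i\leq2\gamma+2/K+4K^3\mathcal E$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:transfer}(a)]
For $\gamma,\gamma'>0$, the function $\Upsilon(t,v,0)-\gamma|v|_*-\gamma't$ attains its maximum, since $\Upsilon$ is bounded above by \eqref{eq:initial} and \eqref{eq:dt}. If $t>0$ at the maximum, then \eqref{eq:dt}, \eqref{eq:cone} and Lemma \ref{lem:contact} give
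\[
 \gamma'\leq\partial_t\Upsilon\leq\tfrac12\Av_i\E d_i+o(1)\leq\gamma+o(1),
\]
with an error independent of $\gamma$ and $\gamma'$. For any larger $\gamma'$, the maximum is at $t=0$, where \eqref{eq:initial} applies. Letting $\gamma\to0$, we conclude that
\begin{equation}\label{eq:upper}
 \sup_{t,v}\Upsilon(t,v,0)\leq\Upsilon_\star+o(1).
\end{equation}
Since $\Phi$ is non-decreasing in $u$, evaluation at $(t,v)=(\beta^2,0)$ gives
\[
 F_N\leq\Upsilon_\star+\tfrac{\beta^2}4(1-\|p\|^2)+o(1)=\cP(p)+o(1)=\cP(\zeta)+o(1).
\]
Lemma \ref{lem:lower} is the matching lower bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:transfer}(b)]
Let $\bar T=\E\thermal T$ in the original model. By \eqref{eq:upper}, Jensen's inequality and part (a), there is a positive sequence $\varepsilon\to0$ such that
\[
 \sup_{t,v}\Upsilon(t,v,0)\leq\Upsilon_\star+\varepsilon,\qquad\Upsilon(\beta^2,0,\delta)\geq\Upsilon_\star-\varepsilon+\delta\bar T\quad\text{for all }\delta\in[0,1].
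\]
Put $\delta_0=\varepsilon^{1/2}$ and $\gamma=\varepsilon^{1/4}$. Let $(t,v,\delta)$ maximise
\[
 \Upsilon(t,v,\delta)-\delta(\bar T-\gamma)-\gamma\big(|v|_*+\beta^2-t\big)
\]
over $t\in[0,\beta^2]$, $v\geq0$ and $\delta\in[0,\delta_0]$. We show that the systems at these points form the required sequence.

The value at $(\beta^2,0,\delta_0)$ is at least $\Upsilon_\star-\varepsilon+\varepsilon^{3/4}$, which eventually exceeds $\Upsilon_\star+\varepsilon$. Thus $\delta>0$ at the maximum, and the first-order condition in $\delta$ gives $\E[T]\geq\bar T-\gamma$. Because $\partial_\delta\Upsilon$ is bounded, comparing the same values gives $\gamma(|v|_*+\beta^2-t)\leq C\delta_0$. Hence $|v|_*\to0$ and $t\to\beta^2$, so the sequence is nearby.

It remains to prove that it is synchronised. Lemma \ref{lem:contact} gives $\Av_i\E d_i\to0$. Since $t>0$, we also have $\partial_t\Upsilon\geq-\gamma$, so \eqref{eq:dt} yields
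\[
 \Av_i\E(r_i,\rho_i-p)+\Av_i\E(p,\rho_i-p)\leq o(1).
\]
By \eqref{eq:cone}, each of the two integrands is at least $-d_i$. Therefore
\begin{equation}\label{eq:equality}
 \Av_i\E|(r_i,\rho_i-p)|\longrightarrow0,\qquad\Av_i\E|(p,\rho_i-p)|\longrightarrow0 .
\end{equation}
The sites of $\sC$ are free. Lemma \ref{lem:cav} and the first limit give
\[
 \Av_i\E\,\one_{i\in\sC}\,\big(\Gamma(t\rho_i),\rho_i-p\big)\longrightarrow0 .
\]
By Lemma \ref{lem:concave}, $\Gamma(t\rho_i)-c\rho_i$ is a path with entries in $[0,1]$, for some fixed $c>0$. Applying \eqref{eq:cone} to this path,
\[
 c\,\|\rho_i-p\|^2\leq\big(\Gamma(t\rho_i),\rho_i-p\big)+d_i-c\,(p,\rho_i-p).
\]
Together with \eqref{eq:equality}, this gives $\Av_i\E\,\one_{i\in\sC}\|\rho_i-p\|^2\to0$. By Lemma \ref{lem:sync},
\[
 \Av_i\E\,\one_{i\in\sC}\big[(R_i^{12}-p_{\ell^{12}})^2\big]\longrightarrow0 .
\]
Lemma \ref{lem:labels} removes the indicator, which completes the proof.
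\end{proof}

\end{document}
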